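\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{When Does In-Context Learning Infer the Concept?\\ An Exact Depth Law for Query-Aware Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) is often described as a two-stage process: the demonstrations are compressed into a concept, and the concept is then applied to the query. We determine when this is the optimal use of a compact internal state. We study the Gaussian concept-subspace model, with concept dimension $r$ and proportionally many demonstrations. We allow every depth-$L$ network whose non-local computation passes through a shared state of $o(r^2)$ bits, with no restriction on its nonlinearities. Let $m_0>m_1>\cdots$ be the errors of successive steps of Bayes message passing. We prove that if the last $J$ layers see the query, the optimal asymptotic risk is exactly $m_{L+J}$. Each layer that sees the query is therefore worth two layers that do not. The advantage has a sharp bandwidth threshold. It is fully available when the state has much more than $r$ bits per query served, and it disappears when the state has much less. In the latter regime, explicit concept inference is optimal. In the former, which includes single-query prompting, an optimal network predicts as if it held a concept with error $m_{2L}$, yet no probe of its activations at any position recovers a concept with error below $m_L$. Same-query activation patching need not reveal this difference, but patching across queries does.
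\end{abstract}

\section{Introduction}
A language model that is shown a few demonstrations can answer a new query about the same task. A common explanation is that the model first builds a compact description of the task and then applies it \cite{hendel,todd}. Tang, Jiang, Karray, and Hu \cite{tang} give this explanation a statistical form. Their tasks are linear, with parameter $w=U\beta$ in a fixed $r$-dimensional concept subspace, and they ask whether ICL works by explicitly inferring $\beta$. They hypothesize that some internal state contains an estimate $\hat\beta$ that mediates the prediction. They support the hypothesis by patching a low-dimensional subspace at the query token, and they leave its theoretical status open.

There is a competing strategy. A network that already knows the query $x$ needs only the number $\langle w,x\rangle$, and it may reach this number without estimating $w$ \cite{vapnik}. Both strategies can run in a compact state, so finding such a state does not distinguish them. This leads to the question we study: \emph{if a network makes the best use of its depth and of a compact state, does it infer the concept?}

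We answer this question exactly in the noisy version of the model of \cite{tang}, with arbitrary ambient dimension and arbitrary coupling between concept and nuisance coordinates. Consider a network with $L$ layers, of which the last $J$ see the queries. It answers $Q$ queries from a shared state of $H$ bits, where $r\ll H\ll r^2$. For an explicit, strictly decreasing sequence $(m_t)$, we show that
\[
\text{optimal asymptotic risk}=
\begin{cases}
m_{L+J}, & H/Q\gg r,\\
m_L, & H/Q\ll r.
\end{cases}
\]
For example, take isotropic concept coordinates, twice as many demonstrations as concept dimensions, and small noise. With four layers, the best network that first infers a concept leaves $1/31$ of the signal variance unexplained. The best network that sees the query throughout leaves $1/511$.

The main difficulty is the lower bound for $J\ge1$. A few bits suffice to state the answer to one query. It is therefore not enough to show that the state carries little information about $\beta$, as in lower bounds for estimation. We must show that it carries almost none about one particular scalar, which the network knows in advance that it will be asked for.

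We make three contributions. First, we prove the depth law $m_{L+J}$ against networks with arbitrary nonlinearities and unlimited local computation. Second, we locate the threshold, of order $r$ bits per query, below which explicit inference becomes optimal. Third, we show that above this threshold an optimal network behaves like a concept learner although none of its activation vectors holds the concept, and we derive an intervention that detects this.

\section{Related Work}
\paragraph{Task vectors and concept subspaces.}
Task and function vectors \cite{hendel,todd} and concept subspaces \cite{tang} are compact activations that carry prompt-induced behavior. Other studies find that single-position interventions can fail \cite{cheng} and that some predictions require activations outside the task-vector subspace \cite{yan}. Subspace patching can also succeed without identifying the original computation \cite{makelov}. The closest study of our question is by Mittal et al.\ \cite{mittal}, who empirically compare ordinary transformers with models that pass the context through a query-independent bottleneck. We give the exact price of withholding the query within a large class of compact networks.

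\paragraph{Optimality of message passing.}
The sequence $(m_t)$ is the state evolution of Bayes approximate message passing \cite{bm}. Celentano, Montanari, and Wu \cite{cmw,mw} prove that it is the best estimation error of $t$-step first-order methods with Lipschitz nonlinearities. Related lower bounds are known for low-degree polynomials \cite{sw,fjsw}, matrix--vector queries \cite{dem}, distributed optimization \cite{as}, and regression with subquadratic memory \cite{ssv,dks,openai}. The regression and linear-system bounds in these works concern recovery of a parameter vector. Our case $J=0$ is a baseline of that kind. Our subject is $J\ge1$, where the prediction risk can fall below the state-evolution bound $m_L$.

\paragraph{Transduction and communication.}
The idea behind our upper bound is classical. A bilinear form can be evaluated by iterating from both ends, which doubles the order of accuracy \cite{gm,pg}. Test-point-dependent debiasing has a similar purpose in statistics \cite{tm}. Our lower bound shows that no use of a subquadratic state improves on this doubling. Its layer-by-layer induction is modeled on pointer chasing \cite{nw} and uses Talagrand's transport inequality \cite{talagrand}. Its last step is related to the anti-concentration arguments for the gap-Hamming problem \cite{cr,vidick}. The reduction from regression borrows self-avoiding sums \cite{hs} and dual certificates \cite{sw} from the low-degree literature.

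\section{Query-Aware In-Context Learning}
\subsection{Problem Formalization}
\begin{assumption}[Concept-subspace tasks]\label{ass}
Let $U\in\R^{d\times r}$ have orthonormal columns, and let $\Lambda\succ0$. The demonstrations are
\[
x_i\sim\cN(0,\Lambda),\qquad y_i=\langle U\beta,x_i\rangle+\sigma\sqrt r\,\varepsilon_i,\qquad i=1,\dots,M,
\]
where $\beta\sim\cN(0,I_r)$ and $\varepsilon_i\sim\cN(0,1)$. The queries are $x'_1,\dots,x'_Q\sim\cN(0,\Lambda)$. The concept, inputs, noise, and queries are independent. As $r\to\infty$, we have $M/r\to\alpha\in(0,\infty)$, and $\sigma>0$ is fixed. The eigenvalues of $\Sigma:=U^\top\Lambda U$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to $\nu$.
\end{assumption}

The factor $\sqrt r$ keeps the signal-to-noise ratio constant. We impose no condition on $d$ or on the other blocks of $\Lambda$. A network may depend on $U$, $\Lambda$, and $\sigma$, as it could after pretraining. We work in whitened coordinates
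\[
z=\Sigma^{-1/2}U^\top x\sim\cN(0,I_r),\qquad \theta=\Sigma^{1/2}\beta\sim\cN(0,\Sigma),
\]
so that $\langle U\beta,x\rangle=\langle\theta,z\rangle$.

\begin{definition}[Shared-state network]\label{def}
A network with \emph{depth} $L$, \emph{query access} $J\in\{0,\dots,L\}$, and \emph{bandwidth} $H$ splits the demonstrations into fixed windows, the largest of which has size $o(M)$. The shared state is initially empty. In layer $s$, every window appends a bit string of prescribed length to it. This string is an arbitrary measurable function of the window's demonstrations, the state after layer $s-1$, a random seed, and, if $s>L-J$, the queries. At most $H$ bits are written in total. The predictions $f_1,\dots,f_Q$ are arbitrary measurable functions of the final state, the queries, and the seed. The network is \emph{explicit} if $J=0$. Its risk is
\[
R=\frac1{Qr}\sum_{j=1}^Q\E\big(f_j-\langle\theta,z'_j\rangle\big)^2 .
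\]
\end{definition}

\begin{remark}[Architectures covered]
The main example is the residual stream of the query token, updated by MLPs and by attention to the demonstrations. The numerator and denominator of each head are sums over demonstrations. Suppose that all layers together use $k$ scalar sums, accumulated in $p$-bit fixed point. Splitting each sum into $B$ partial sums gives $H=Bkp$, and $B$ may tend to infinity arbitrarily slowly. The lower bounds below therefore hold with $kp$ in place of $H$. The same computation at a separator token placed before the query is an explicit network. The definition also permits unrestricted attention inside windows, and global attention whose keys and values take $o(r)$ bits per demonstration. It does not cover attention between all pairs of demonstrations with $\Omega(r)$ bits per demonstration.
\end{remark}

\subsection{Theoretical Analysis}
Define
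\begin{equation}\label{eq:se}
\gamma_0=0,\qquad m_t=\int\frac{\lambda}{1+\gamma_t\lambda}\,\nu(d\lambda),\qquad v_t=\sigma^2+m_t,\qquad \gamma_{t+1}=\frac{\alpha}{v_t}.
\end{equation}
By induction, $\gamma_t$ increases strictly and $m_t$ decreases strictly. Put $V_t=(\Sigma^{-1}+\gamma_tI)^{-1}$, so that $\tr(V_t)/r\to m_t$.

For the analysis, fix an integer $B$ and merge the windows into $B$ \emph{groups} of sizes $n_b=(1+o(1))M/B$. Let $Z_b\in\R^{n_b\times r}$, $y_b$, and $\varepsilon_b$ be the whitened inputs, labels, and noise of group $b$. Set
\[
A_b=\frac{Z_b^\top Z_b-n_bI}{r},\qquad g_b=\frac{Z_b^\top\varepsilon_b}{\sqrt r},\qquad \xi=\Sigma^{-1}\theta-\frac1\sigma\sum_bg_b .
\]
Fix $t$ with $1\le t<B$. A \emph{word} $\omega=(b_1,\dots,b_k)$ is a sequence of distinct groups, with length $|\omega|=k\le t$. The empty word is allowed. Define
\begin{equation}\label{eq:words}
F_\omega=V_t\prod_{i=1}^{k}\Big(-\frac{A_{b_i}V_{t-i}}{v_{t-i}}\Big),\qquad
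\hat\theta_t=\sum_{|\omega|<t}\ \sum_{b\notin\omega}\frac{F_\omega Z_b^\top y_b}{r\,v_{t-|\omega|-1}},
\end{equation}
where the product runs from left to right. Also let
\[
P=\sum_{|\omega|\le t}F_\omega,\qquad G_k=\sum_{|\omega|=k}\ \sum_{b\notin\omega}F_\omega g_b .
\]
We call $F_\omega g_b$ a \emph{chain}. Each chain in $G_t$ passes through $t+1$ distinct groups.

\begin{lemma}[Error decomposition]\label{lem:dec}
The vector $\xi$ has conditional mean zero given the demonstrations, and
\begin{equation}\label{eq:dec}
\theta-\hat\theta_t=\underbrace{P\xi}_{\text{posterior noise}}+\underbrace{G_t/\sigma}_{\text{long chains}}+\ \rho,\qquad \E\|\rho\|^2\le \frac{Cr}{B}+o(r).
\end{equation}
Moreover,
\begin{equation}\label{eq:orth}
\tfrac1r\E\langle\hat\theta_t,\theta-\hat\theta_t\rangle=O(B^{-1/2})+o(1),\qquad
\tfrac1r\E\|\theta-\hat\theta_t\|^2=m_t+O(B^{-1/2})+o(1).
\end{equation}
The constants do not depend on $B$, and $o(\cdot)$ refers to $r\to\infty$ with $B$ fixed.
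\end{lemma}

No predictor correlates with the first term in \eqref{eq:dec}. To improve on $\hat\theta_t$, a network must therefore correlate with a long chain. The next lemma rules this out, even if the network is told $\theta$ and $\varepsilon$.

\begin{lemma}[Long chains cannot be evaluated]\label{lem:chain}
Consider a network with depth $L\ge1$, query access $J$, and bandwidth $H\le r^2$. Let $F_\omega g_b$ be a chain in $G_t$. Let $\cF$ be generated by the final state, the queries, the seed, $\theta$, $\varepsilon$, and the inputs of all groups outside the chain. Then, with a constant that may depend on $B$,
\begin{align}
\E\Big(\E\big[\langle z'_j,F_\omega g_b\rangle\mid\cF\big]\Big)^2&\le C_B\sqrt{r+H} &&\text{for every $j$, if }t=L+J,\label{eq:scalar}\\
\E\big\|\E[F_\omega g_b\mid\cF]\big\|^2&\le C_B(1+H/r) &&\text{if }t=L.\label{eq:vector}
\end{align}
\end{lemma}

Without the conditional expectations, both left-hand sides would be of order $r$.

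\begin{theorem}[Exact depth law]\label{thm}
Under Assumption~\ref{ass}, fix $L\ge1$ and $0\le J\le L$. Let $H/r\to\infty$ and $H/r^2\to0$, and let $Q\ge1$ depend on $r$ arbitrarily. Consider sequences of networks with depth $L$, query access $J$, and bandwidth $H$.
\begin{enumerate}
\item[(a)] Every sequence satisfies $\liminf R\ge m_{L+J}$. If $H/(Qr)\to\infty$, some sequence satisfies $R\to m_{L+J}$.
\item[(b)] If $H/(Qr)\to0$, every sequence satisfies $\liminf R\ge m_L$, and some explicit sequence satisfies $R\to m_L$.
\end{enumerate}
More precisely, let $t=L+J$ in case (a) and $t=L$ in case (b). For every sequence with bounded risk there is an estimator $\hat\theta$, depending only on the concept coordinates and labels of the demonstrations, such that $\E\|\theta-\hat\theta\|^2/r\to m_t$ and
\begin{equation}\label{eq:pyth}
R=m_t+\frac1{Qr}\sum_{j=1}^Q\E\big(f_j-\langle\hat\theta,z'_j\rangle\big)^2+o(1).
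\end{equation}
\end{theorem}

\begin{remark}[Size of the gap]
If $\Sigma=I$, then $1/m_t\to1+\alpha+\dots+\alpha^t$ as $\sigma\downarrow0$. For $\alpha>1$ and small noise, seeing the query thus squares the risk up to a constant factor. The restriction to subquadratic bandwidth is essential: one explicit layer that pools the $O(r^2)$ entries of $Z^\top Z$ and $Z^\top y$ can compute the posterior mean.
\end{remark}

\section{From the Depth Law to Mechanistic Predictions}
\paragraph{Concept-like behavior.}
By \eqref{eq:pyth}, every asymptotically optimal network agrees in mean square with a predictor $z\mapsto\langle\hat\theta,z\rangle$. This predictor is linear in the query, ignores nuisance directions, and uses a concept estimate that does not depend on the query. The conclusion holds on both sides of the bandwidth threshold. These behavioral properties are therefore no evidence that the network has computed $\hat\theta$.

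\paragraph{Concept decodability.}
Above the threshold, and for $J\ge1$, it has not.

\begin{corollary}[Limits of probing]\label{cor:probe}
Consider networks of depth $L$ and bandwidth $o(r^2)$, with any query access. Let the probe $\tilde\theta$ be any function of the final state, the queries, the seed, and the demonstrations in a fixed set of windows of total size $o(M)$. Then
\[
\liminf\ \E\|\theta-\tilde\theta\|^2/r\ \ge\ m_L .
\]
\end{corollary}

Such a probe can read the activations of every layer at the query token and at any one demonstration token. An optimal single-query network with $J=L$ thus acts on a concept with error $m_{2L}$, while every concept decodable from these activations has error at least $m_L>m_{2L}$. The mediation hypothesis of \cite{tang}, read as the claim that a state at one position contains the concept estimate governing the predictions, fails for every such network.

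\paragraph{Patching across queries.}
The patching experiments in \cite{tang} use the same query in the donor and recipient runs. Once a network has written its answer into one residual direction, patching that direction alone restores the answer, whether or not a concept was inferred. Changing the query separates the two cases.

\begin{corollary}[Cross-query patching]\label{cor:patch}
Let $Q=1$, $J=L$, and $H=o(r^2)$, and fix $1\le\ell\le L$. Run the first $\ell$ layers with an independent donor query. Build a new state from the donor's state, the true query, and independent randomness in any way, and run the remaining layers. The resulting risk is at least $m_{2L-\ell}-o(1)$ if those layers may read the demonstrations. It is at least $m_\ell-o(1)$ if they may not.
\end{corollary}

An optimal query-aware network therefore loses at least one step of \eqref{eq:se} for each layer of state that it borrows from another query. An explicit network loses nothing under the same exchange, since its state does not depend on the query.

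\section{Conclusion}
We determined the optimal risk of compact in-context learners in the concept-subspace model. Explicit concept inference is optimal when the state is shared among so many queries that each receives $o(r)$ bits. When each receives many more than $r$ bits, a layer that sees the query counts twice, and an optimal network predicts better than any concept decodable from its state. The results concern optimal networks of fixed depth, Gaussian tasks, and positive label noise. They do not describe training dynamics or wide attention between all pairs of demonstrations, and they do not decide which strategy a given language model uses. Cross-query patching offers a way to examine that question. The exact law for non-Gaussian concepts, and in the critical range $H\asymp Qr$, remains open.

\appendix
\section{Additional Theory and Proofs}
\subsection{Auxiliary facts}
The residual $x-\E[x\mid z]$ of each input is independent of $z$, $\theta$, and $\varepsilon$. We include these residuals in the seed. A network is then a function of the whitened inputs, the labels, and an independent seed.

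Let $Z\in\R^{n\times r}$ be standard Gaussian, and put $A=(Z^\top Z-nI)/r$. Wick's formula gives, for deterministic $u,u'$, and $Y$,
\begin{equation}\label{eq:wick}
\begin{gathered}
\E A=0,\qquad \E A^2=\frac{n(r+1)}{r^2}I,\qquad \E(\tr AY)^2\le\frac{2n}{r^2}\|Y\|_F^2,\\
\E(u^\top Au')^2=\frac n{r^2}\big(\|u\|^2\|u'\|^2+\langle u,u'\rangle^2\big).
\end{gathered}
\end{equation}
For $n=O(r)$ we have $\E\exp(c\|Z\|_\op^2)\le e^{Cr}$. Hence $\|Z\|_\op\le C\sqrt r$ and $\|A\|_\op\le C$ outside an event of probability $e^{-cr}$. By Jensen's inequality, the same holds for any conditional expectation of $A$. Similarly, $\|Q^{-1}\sum_jz'_jz_j'^\top\|_\op\le C(1+r/Q)$ outside an event of probability $e^{-cr}$. The quantities that we multiply by these norms have polynomially bounded moments. By Cauchy--Schwarz, we may therefore use the bounds inside expectations at an additive cost of $o(1)$.

We also use Talagrand's inequality \cite{talagrand}. If $\mu$ is a probability measure on a Euclidean space and $\Gamma$ is the standard Gaussian measure, then $W_2(\mu,\Gamma)^2\le2\,\mathrm{KL}(\mu\|\Gamma)$. We write $\|\cdot\|_*$ for the nuclear norm.

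\subsection{Proof of Lemma~\ref{lem:dec}}
\begin{proof}
The vector $\xi=\Sigma^{-1}\theta-Z^\top(y-Z\theta)/(\sigma^2r)$ is the negative gradient of the log posterior density of $\theta$. Its conditional mean is therefore zero.

We use the following observation for sums over words. Given $\theta$, each summand in the mean-square estimates below depends only on a certain set of groups, and it has mean zero when any one of those groups is integrated out. Summands with different sets are thus orthogonal. The number of summands with the same set is bounded in terms of $t$. Hence the mean square of a sum is at most a constant times the sum of the mean squares.

By \eqref{eq:wick}, multiplication by an independent $A_b$ scales a mean square by at most $C/B$. Also $\E\|g_b\|^2=n_b\le Cr/B$. It follows that $P\Sigma^{-1}\theta$ and each $G_k$ have mean square at most $Cr$. Write $a\simeq a'$ when $\E\|a-a'\|^2\le Cr/B+o(r)$.

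\emph{Expanding the estimator.} For $|\omega|=k<t$ and $b\notin\omega$,
\[
\frac{Z_b^\top y_b}r=A_b\theta+\frac{n_b}r\theta+\sigma g_b,\qquad
\frac{F_\omega A_b}{v_{t-k-1}}=-F_{\omega b}V_{t-k-1}^{-1},
\]
and $\sum_{b\notin\omega}n_b/(rv_{t-k-1})=\gamma_{t-k}+O(1/B)+o(1)$. Substitute these identities into \eqref{eq:words}. Since $\theta=F_\emptyset V_t^{-1}\theta$, $V_s^{-1}-\gamma_sI=\Sigma^{-1}$, and $\gamma_0=0$, we obtain
\begin{equation}\label{eq:first}
\theta-\hat\theta_t\simeq P\Sigma^{-1}\theta-\sum_{k<t}\frac{\sigma}{v_{t-k-1}}G_k .
\end{equation}

\emph{Contracting repeated groups.} For a deterministic matrix $X$,
\[
A_bXg_b-\frac{\tr X}rg_b=r^{-3/2}Z_b^\top\big(Z_bXZ_b^\top-(\tr X)I\big)\varepsilon_b-\frac{n_b}rXg_b .
\]
Each entry of the matrix in parentheses has $L^4$ norm at most $C\|X\|_F$. Its Frobenius norm thus has $L^4$ norm at most $Cn_b\|X\|_F$. Averaging over $\varepsilon_b$ and applying Cauchy--Schwarz gives
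\begin{equation}\label{eq:contract}
\E\Big\|A_bXg_b-\frac{\tr X}rg_b\Big\|^2\le\frac{C\|X\|_F^2}{B^2}.
\end{equation}

Let $\omega=(b_1,\dots,b_k)$ and $b=b_i$. Then
\[
F_\omega g_b=-\frac1{v_{t-i}}F_{(b_1,\dots,b_{i-1})}A_bXg_b,\qquad X=V_{t-i}\prod_{l=i+1}^k\Big(-\frac{A_{b_l}V_{t-l}}{v_{t-l}}\Big).
\]
The matrix $X$ is independent of group $b$, and $\E\|X\|_F^2\le Cr/B^{k-i}$. By \eqref{eq:contract}, replacing $A_bXg_b$ with $(\tr X/r)g_b$ changes this term by at most $Cr/B^{k+1}$ in mean square. Summed over words and positions, the change is at most $Cr/B$.

If $i<k$, then $\E(\tr X)^2=O(1)$ by \eqref{eq:wick}, so the replaced term has mean square $o(r)$. If $i=k$, then $\tr X/r\to m_{t-k}$. Separating $b\notin\omega$ from $b\in\omega$ therefore gives
\[
P\sum_bg_b\simeq\sum_{k\le t}G_k-\sum_{k<t}\frac{m_{t-k-1}}{v_{t-k-1}}G_k=G_t+\sum_{k<t}\frac{\sigma^2}{v_{t-k-1}}G_k .
\]
Together with \eqref{eq:first}, this proves \eqref{eq:dec}.

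\emph{The error of the estimator.} Equation~\eqref{eq:first} gives $\E\|\hat\theta_t\|^2\le Cr$. We have $\E\langle\hat\theta_t,P\xi\rangle=0$, because $\hat\theta_t$ and $P$ are functions of the demonstrations. We also have $\E\langle\hat\theta_t,G_t\rangle=0$. Indeed, a term of $\hat\theta_t$ involves at most $t$ groups, while a term of $G_t$ is centered in each of $t+1$ groups. The first part of \eqref{eq:orth} now follows from \eqref{eq:dec}.

Finally, $\theta$ is independent of $P$ and of all $G_k$, and $\E P=V_t$. Thus \eqref{eq:first} gives $\E\langle\theta,\theta-\hat\theta_t\rangle=\tr V_t+O(r/\sqrt B)+o(r)$. Subtracting the first part of \eqref{eq:orth} proves the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Constants in this proof may depend on $B$. Put $\kappa=1+H/r$. For $0\le s\le L$, let $\cF_s$ be generated by $\theta$, $\varepsilon$, the seed, the groups outside the chain, the state after layer $s$, and, if $s\ge L-J$, the queries. Then $\cF_L=\cF$. The message of group $a$ in layer $s$ is a function of $(\cF_{s-1},Z_a)$.

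Consequently, the inputs that produce a given state form a product set. Given $\cF_s$, the matrices $Z_a$ of the chain are independent, and each is a Gaussian matrix conditioned on a set. This set is determined by $\cF_{s-1}$ and the message of group $a$ in layer $s$. For $s<L-J$, the queries are independent of $\cF_s$ and all these matrices jointly.

\emph{Step 1: each group is close to a fresh one.} Fix a group $a$ in the chain and a layer $s\ge1$. The expected relative entropy of the law of $Z_a$ given $\cF_s$, with respect to the Gaussian law, is at most the entropy of the state, and hence at most $H$. Apply to $Z_a$ the optimal transport map from this conditional law to the Gaussian law. By Talagrand's inequality, the result is a standard Gaussian matrix $Z'$ such that:
\begin{enumerate}
\item[(i)] $Z'$ is independent of $\cF_s$, the other groups, and the queries jointly;
\item[(ii)] $Z'$ is a function of $(\cF_{s-1},Z_a)$;
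\item[(iii)] $\E\|Z_a-Z'\|_F^2\le2H$.
\end{enumerate}
Let $A'=(Z'^\top Z'-n_aI)/r$ and $\Delta=A_a-A'$. We have
\[
\|\Delta\|_F\le(\|Z_a\|_\op+\|Z'\|_\op)\|Z_a-Z'\|_F/r,
\]
and $\E[A_a\mid\cF_s]=\E[\Delta\mid\cF_s]$ by (i). Hence
\begin{equation}\label{eq:small}
\E\|\Delta\|_F^2\le C\kappa,\qquad \E\big\|\E[A_a\mid\cF_s]\big\|_F^2\le C\kappa .
\end{equation}

\emph{Step 2: a layer advances a chain by one group.} Let $p$ be a partial product of the chain, starting from $g_b$ or from the query. Its \emph{sources} are the groups occurring in it, together with the query if that occurs. Say that $p$ is \emph{hidden at time $s$} if
\[
p=cN+e,\qquad \E\|e\|^2\le C\kappa,
\]
where $c\in[0,C]$ is deterministic and $N\sim\cN(0,I_r)$ is independent of $\cF_s$. We also require $N$ to be a function of $\cF_s$, the sources of $p$, and auxiliary independent randomness. By conditional independence, $N$ is then independent of $(\cF_s,Z_a)$ for each group $a$ that is not a source.

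We claim that if $p$ is hidden at time $s-1$, group $a$ is not a source of $p$, and $D$ is one of the matrices $V_i$, then $A_aDp$ is hidden at time $s$.

Take $Z'$ and $\Delta$ from Step 1, and put $u=cDN$. Then $A_aDp=A'u+\Delta u+A_aDe$. By (ii), $\Delta$ is independent of $N$. Thus $\E\|\Delta u\|^2\le C\,\E\|\Delta\|_F^2\le C\kappa$. Also $\E\|A_aDe\|^2\le C\kappa$.

By (i), $Z'$ is independent of $(\cF_s,N)$. Write $\hat u=DN/\|DN\|$ and $\chi=\|Z'\hat u\|$. The matrix $Z'(I-\hat u\hat u^\top)$ is conditionally independent of $Z'\hat u$. Therefore
\[
A'u=\frac{\|u\|}r\Big[(\chi^2-n_a)\hat u+\chi(I-\hat u\hat u^\top)N'\Big],
\]
where $N'\sim\cN(0,I_r)$ is independent of $(\cF_s,N,\chi)$. The component of $N'$ along $\hat u$ is supplied by auxiliary randomness. Gaussian concentration gives $\|u\|=c\|D\|_F+O(1)$ and $\chi=\sqrt{n_a}+O(1)$ in every fixed $L^k$ norm. It follows that
\[
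\E\|A'u-c'N'\|^2\le C,\qquad c'=c\|D\|_F\sqrt{n_a}/r .
\]
This proves the claim.

We apply it from both ends. The vector $g_b$ is hidden at time $0$, with $N=Z_b^\top\varepsilon_b/\|\varepsilon_b\|$ and $c=\sqrt{n_b/r}$. So the partial product through the last $L$ groups of the chain, counting $b$, is hidden at time $L-1$.

If $J<L$, the query $z'_j$ is hidden at time $L-J-1$. If $J=L$, then $A_{b_1}V_tz'_j$ is hidden at time $0$, by the last calculation with $Z'=Z_{b_1}$ and $u=V_tz'_j$. In either case, the partial product from the query through the first $J$ groups is hidden at time $L-1$.

\emph{Step 3: the vector bound.} Let $t=L$. Up to a bounded scalar, the chain is $Xq$, where $X=V_LA_{b_1}V_{L-1}$ and $q=cN+e$ is hidden at time $L-1$. Put $\bar X=\E[X\mid\cF_L]$. Conditional independence gives $\E[Xq\mid\cF_L]=\E[\bar Xq\mid\cF_L]$. The matrix $\bar X$ is a function of $(\cF_{L-1},Z_{b_1})$, so it is independent of $N$. By \eqref{eq:small},
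\[
\E\|\bar Xq\|^2\le2c^2\,\E\|\bar X\|_F^2+2\,\E\|\bar Xe\|^2\le C\kappa .
\]
Jensen's inequality now gives \eqref{eq:vector}.

\emph{Step 4: the scalar bound.} Let $t=L+J$ and $a=b_{J+1}$. Up to a bounded scalar,
\[
\langle z'_j,F_\omega g_b\rangle=p^\top Xq,\qquad X=V_LA_aV_{L-1},
\]
where $p$ passes through the first $J$ groups and $q$ through the last $L$. Both are hidden at time $L-1$; call their constants $c_p$ and $c_q$. Put $\bar X=\E[X\mid\cF_L]$ and $\tilde X=X-\bar X$. Since $\E[p^\top Xq\mid\cF_L,p,q]=p^\top\bar Xq$,
\begin{equation}\label{eq:var}
\E\big(\E[p^\top Xq\mid\cF_L]\big)^2\le\E(p^\top\bar Xq)^2=\E(p^\top Xq)^2-\E(p^\top\tilde Xq)^2 .
\end{equation}
We show that the last two terms nearly cancel.

Let $S_p=\E[pp^\top\mid\cF_{L-1}]$. Hiddenness gives
\begin{equation}\label{eq:nuc}
\E\|S_p-c_p^2I\|_*\le\E\big(2c_p\|N\|\|e\|+\|e\|^2\big)\le C\sqrt{r\kappa}.
\end{equation}
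The same bound holds for $S_q=\E[qq^\top\mid\cF_{L-1}]$.

Before conditioning, $p$, $X$, and $q$ are independent. By the last identity in \eqref{eq:wick}, $\E(p^\top Xq)^2$ is a bilinear form in $(\E S_p,\E S_q)$. This form is bounded by $C/r$ times the product of the nuclear norms of its arguments, and its value at $(I,I)$ is $\E\|X\|_F^2$. Thus \eqref{eq:nuc} gives
\begin{equation}\label{eq:up}
\E(p^\top Xq)^2\le c_p^2c_q^2\,\E\|X\|_F^2+C\sqrt{r\kappa}.
\end{equation}

The matrix $\tilde X$ is a function of $(\cF_{L-1},Z_a)$. Hence $p$, $\tilde X$, and $q$ are independent given $\cF_{L-1}$, and
\[
\E(p^\top\tilde Xq)^2=\E\tr(\tilde X^\top S_p\tilde XS_q).
\]
Obtain $K_p$ from $S_p$ by capping its eigenvalues at $c_p^2$. Then $0\preceq K_p\preceq S_p$, $\|K_p\|_\op\le c_p^2$, and $\|c_p^2I-K_p\|_*\le\|c_p^2I-S_p\|_*$. Define $K_q$ in the same way. The trace is monotone in each positive semidefinite argument, so
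\begin{align*}
\tr(\tilde X^\top S_p\tilde XS_q)&\ge\tr(\tilde X^\top K_p\tilde XK_q)\\
&\ge c_p^2c_q^2\|\tilde X\|_F^2-C\|\tilde X\|_\op^2\big(\|S_p-c_p^2I\|_*+\|S_q-c_q^2I\|_*\big).
\end{align*}
By \eqref{eq:small}, $\E\|\tilde X\|_F^2=\E\|X\|_F^2-\E\|\bar X\|_F^2\ge\E\|X\|_F^2-C\kappa$. Using \eqref{eq:nuc} and $\kappa\le2r$, we conclude that
\[
\E(p^\top\tilde Xq)^2\ge c_p^2c_q^2\,\E\|X\|_F^2-C\sqrt{r\kappa}.
\]
Combining this with \eqref{eq:var} and \eqref{eq:up} proves \eqref{eq:scalar}, since $r\kappa=r+H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
\emph{Lower bounds.} By passing to subsequences, it suffices to prove \eqref{eq:pyth} for networks with bounded risk. For these networks, $Q^{-1}\sum_j\E f_j^2\le Cr$. Fix $B>t$. For a random vector $a\in\R^r$, write
\[
\Phi(a)=\frac1{Qr}\sum_j\E\big[f_j\langle z'_j,a\rangle\big].
\]
We evaluate $\Phi$ on the three terms of \eqref{eq:dec}. First, $\Phi(P\xi)=0$, because the predictions and $P$ are functions of the demonstrations, queries, and seed. Second, $\rho$ is independent of the queries, so $|\Phi(\rho)|\le CB^{-1/2}+o(1)$.

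Now let $a$ be a chain in $G_t$. The predictions are measurable with respect to the $\sigma$-field $\cF$ of Lemma~\ref{lem:chain}. Therefore
\[
\Phi(a)^2\le\frac C{Qr}\sum_j\E\big\langle z'_j,\E[a\mid\cF]\big\rangle^2 .
\]
In case (a), \eqref{eq:scalar} bounds this by $C_B\sqrt{r+H}/r=o(1)$. In case (b), \eqref{eq:vector} and the bound on the empirical covariance of the queries give
\[
\Phi(a)^2\le\frac{C_B}r\Big(1+\frac rQ\Big)\Big(1+\frac Hr\Big)\le C_B\Big(\frac H{r^2}+\frac H{Qr}\Big)=o(1).
\]
The number of chains does not depend on $r$. Hence $\Phi(\theta-\hat\theta_t)=O(B^{-1/2})+o(1)$ in both cases.

Expanding the square in the risk gives
\[
R=\frac{\E\|\theta-\hat\theta_t\|^2}r+\frac1{Qr}\sum_j\E\big(f_j-\langle\hat\theta_t,z'_j\rangle\big)^2-2\Phi(\theta-\hat\theta_t)+\frac2r\E\langle\hat\theta_t,\theta-\hat\theta_t\rangle .
\]
Apply \eqref{eq:orth}, and let $B$ tend to infinity sufficiently slowly with $r$. This proves \eqref{eq:pyth} with $\hat\theta=\hat\theta_t$, and hence both lower bounds.

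\emph{Upper bounds.} It suffices to treat case (a). The explicit network in case (b) is the construction for $J=0$ and $Q=1$, whose state can serve any number of queries. Let $t=L+J$, and use $B$ windows of nearly equal size as the groups.

Consider the term of $\langle z'_j,\hat\theta_t\rangle$ indexed by $\omega$ and $b$. Split it after its first $\min(J,|\omega|)$ groups, which writes it as an inner product $\langle p,q\rangle$. The vector $p$ starts from $z'_j$ and passes through at most $J$ groups. The vector $q$ starts from $Z_b^\top y_b/r$ and passes through at most $L$ groups, counting $b$. In one layer, a group can multiply a vector in the shared state by its own matrix and write the result. So all the vectors $q$ can be computed in $L$ layers, and in parallel all the vectors $p$ can be computed in the last $J$ layers. The read-out adds the inner products.

To obtain finite messages, round each coordinate of each written vector to the grid $\delta\mathbb Z$, without bias and with fresh randomness. Outside an event of exponentially small probability, every vector used for a given query has norm at most $C_B\sqrt r$. Grid points in this ball can be encoded in $C_{B,\delta}\,r$ bits. A vector outside the ball is replaced by zero, which changes the risk by $o(1)$. The total bandwidth is at most $C_{B,\delta}\,Qr$.

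Let $\tilde p$ and $\tilde q$ be the vectors computed with rounding. Then
\[
\langle\tilde p,\tilde q\rangle-\langle p,q\rangle=\langle\tilde p-p,\tilde q\rangle+\langle p,\tilde q-q\rangle .
\]
This is a sum of at most $t$ inner products between a rounding error and a vector of mean square $O_B(r)$. Given that vector, the rounding error has mean zero and covariance at most $\delta^2I$. Rounding therefore changes each prediction by at most $C_B\delta^2r+o(r)$ in mean square. By \eqref{eq:orth},
\[
R\le m_t+CB^{-1/2}+C_B\delta+o(1).
\]
For each $B$, choose $\delta$ with $C_B\delta\le1/B$. Then let $B\to\infty$ so slowly that the last term still vanishes and $C_{B,\delta}\le H/(Qr)$. The windows have size $o(M)$, and the lower bound shows that $R\to m_{L+J}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:probe}}
\begin{proof}
We may assume that $\E\|\tilde\theta\|^2\le Cr$. Take $t=L$, and place all the windows read by the probe in one group $b_0$. At most $CB^L$ chains of $G_L$ contain $b_0$, and each has mean square at most $Cr/B^{L+1}$. By the orthogonality used in Lemma~\ref{lem:dec}, their sum has mean square at most $Cr/B$.

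For every other chain, $\tilde\theta$ is measurable with respect to the $\sigma$-field of Lemma~\ref{lem:chain}. By \eqref{eq:vector}, its expected inner product with that chain is $o(r)$. Equation~\eqref{eq:dec} now gives $\E\langle\tilde\theta,\theta-\hat\theta_L\rangle=O(r/\sqrt B)+o(r)$. With \eqref{eq:orth}, this yields
\[
\tfrac1r\E\|\theta-\tilde\theta\|^2=m_L+\tfrac1r\E\|\tilde\theta-\hat\theta_L\|^2+O(B^{-1/2})+o(1).
\]
Let $r\to\infty$ and then $B\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:patch}}
\begin{proof}
Include the donor query and the randomness of the intervention in the seed. Every window can reconstruct the patched state from the donor's state, the true query, and the seed, so the intervention uses no extra bandwidth. The patched computation is thus a network with depth $L$ and query access $L-\ell$. If the demonstrations are not read after layer $\ell$, it is an explicit network of depth $\ell$. Both bounds follow from Theorem~\ref{thm}(a), after increasing $H$ if necessary so that $H/r\to\infty$.
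\end{proof}

\end{document}
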